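\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\R}{\mathbb{R}}

\title{\bf Convergence of the diagonal PRP-type projection method without a sufficient descent estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Convergence proofs for conjugate gradient projection methods for monotone equations usually rest on a sufficient descent estimate. We give a short, self-contained proof of the global convergence of Mohammad's diagonal Polak--Ribi\`ere--Polyak (PRP) projection method that uses no such estimate. The conjugate gradient parameter is nonnegative, so the previous line search already supplies the required sign. The proof needs only a continuous monotone function and the existence of a solution. It applies to every infinite sequence generated by the method, without the relation between the parameters that the original argument requires.
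\end{abstract}

\section{Introduction}
Let $F:\R^n\to\R^n$ be continuous and monotone, that is, $\ip{F(x)-F(y)}{x-y}\ge0$ for all $x,y$. Given a nonempty closed convex set $\Omega\subseteq\R^n$, the problem is to solve
\begin{equation}\label{prob}
F(x^*)=0,\qquad x^*\in\Omega .
\end{equation}

Solodov and Svaiter \cite{SS} solved the unconstrained problem by projecting each iterate onto a hyperplane that separates it from the solutions. Wang, Wang and Xu \cite{WWX} treated convex constraints, and Cheng \cite{Cheng} used PRP directions. Mohammad \cite{M} combined a safeguarded PRP term with a diagonal scaling. The main theorem of that paper \cite[Theorem 3.7]{M} states that the iterates of the resulting method, called DPPM, converge to a solution of \eqref{prob}.

The longest computation in the proof in \cite{M} establishes the sufficient descent estimate
\begin{equation}\label{sd}
\ip{F(x_k)}{d_k}\le -c\|F(x_k)\|^2,\qquad c>0,
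\end{equation}
for the search directions $d_k$. Later analyses have the same starting point. The unified framework of Ou and Li \cite{OL}, in the form given in \cite[Section 2]{JWD}, takes \eqref{sd} as a hypothesis to be verified for each method. The shortest proofs we know, such as \cite[Theorem 4.1]{JWD} and \cite[Theorem 1]{HAS}, have four ingredients: estimate \eqref{sd}, a Fej\'er inequality, a bound on $d_k$, and a passage to the limit in a rejected line search trial. Kimiaei, Shabani and Breu\ss\ \cite{KSB} avoid the verification by modifying the directions to enforce angle and scaling conditions.

We show that the first of the four ingredients can be deleted, with no change to the method. The direction has the form $d_k=-D_kF(x_k)+\beta_kd_{k-1}$ with $\beta_k\ge0$. The previous line search ended at a point $z_{k-1}$ with $\ip{F(z_{k-1})}{d_{k-1}}\le0$. If we pair $d_k$ with $F(z_{k-1})$ instead of $F(x_k)$, the conjugate gradient term can therefore be discarded by its sign. Nothing is lost in the limit, because $x_k-z_{k-1}\to0$.

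This also matters for the range of the theorem. The PRP term has a parameter $t$, introduced in \cite{M} with $t>1/4$. The proof of \eqref{sd} there needs $t>u/4$, where $u$ is a scaling safeguard, equal to $10^{10}$ in the reported experiments. For smaller $t$, estimate \eqref{sd} can be false. Our proof is the same for all $t>0$.

The three remaining ingredients are not new, and we prove them in full. The Fej\'er inequality and the limit argument go back to \cite{SS}, and the bound on $d_k$ is essentially \cite[Lemma 3.6]{M}. It is also known that Lipschitz continuity can be avoided \cite{SS,JWD,HAS}. The sign argument has a classical counterpart in minimization, where $\beta_k\ge0$ and $\ip{\nabla f(x_k)}{d_{k-1}}\le0$ imply descent; see Gilbert and Nocedal \cite{GN}. Our contribution is to apply it at the auxiliary point $z_{k-1}$, where the inequality comes for free.

Section 2 states the method, and Section 3 contains the entire convergence proof. Section 4 gives an example in which \eqref{sd} fails, and Section 5 concludes. We write $\|\cdot\|$ for the Euclidean norm, $v^i$ for the components of a vector $v$, and $F_k=F(x_k)$. The projection onto $\Omega$ is $P_\Omega$; it satisfies $\|P_\Omega[x]-P_\Omega[y]\|\le\|x-y\|$.

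\section{The diagonal PRP-type projection method}
Fix $\rho,\sigma,\theta\in(0,1)$, $0<\ell\le1\le u$ and $t,\mu,\gamma,\epsilon>0$. The directions are
\begin{equation}\label{dir}
d_0=-F_0,\qquad d_k=-D_kF_k+\beta_kd_{k-1}\quad(k\ge1),
\end{equation}
where
\begin{equation}\label{diag}
D_k=\operatorname{diag}(1/\lambda_k^1,\dots,1/\lambda_k^n),\qquad \ell\le\lambda_k^i\le u .
\end{equation}
Put $s_{k-1}=x_k-x_{k-1}$ and $y_{k-1}=F_k-F_{k-1}$. In \cite{M}, $\lambda_k^i=1$ if $s_{k-1}^i=0$. Otherwise $\lambda_k^i$ is the quotient $y_{k-1}^i/s_{k-1}^i$ clipped to $[\ell,u]$, a nonpositive quotient being first replaced by $\theta\max\{|F_k^i|,|F_{k-1}^i|,\epsilon\}/|s_{k-1}^i|$. We use only \eqref{diag}.

With $b_k=\ip{F_k}{y_{k-1}}/\|F_{k-1}\|^2$, the conjugate gradient parameter, including the restart test of \cite{M}, is
\begin{equation}\label{beta}
\beta_k=\begin{cases}
\max\Bigl\{0,\ b_k-t\,b_k^2\,\dfrac{\ip{F_k}{d_{k-1}}}{\|F_k\|^2}\Bigr\}
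&\text{if } |\ip{F_k}{y_{k-1}}|\,\|d_{k-1}\|<\mu\|F_k\|,\\[8pt]
0&\text{otherwise.}
\end{cases}
\end{equation}

\medskip\noindent\textbf{Algorithm 1 (DPPM).} Choose $x_0\in\R^n$. For $k=0,1,2,\dots$:
\begin{enumerate}
\item If $F_k=0$, stop. Otherwise form $d_k$ by \eqref{dir}.
\item Choose a first trial step $\gamma_k\ge\gamma$. Let $\alpha_k$ be the first $\alpha$ among $\gamma_k,\rho\gamma_k,\rho^2\gamma_k,\dots$ such that
\begin{equation}\label{ls}
\ip{F(x_k+\alpha d_k)}{d_k}\le-\sigma\alpha\,\|F(x_k+\alpha d_k)\|\,\|d_k\|^2 .
\end{equation}
\item Put $z_k=x_k+\alpha_kd_k$. If $F(z_k)=0$, stop. Otherwise put
\begin{equation}\label{upd}
x_{k+1}=P_\Omega[x_k-\xi_kF(z_k)],\qquad \xi_k=\frac{\ip{F(z_k)}{x_k-z_k}}{\|F(z_k)\|^2}.
\end{equation}
\end{enumerate}

\begin{remark}
The listing in \cite{M} prints $\xi_kF(x_k)$ in place of the hyperplane step $\xi_kF(z_k)$ in \eqref{upd}. This misprint has to be corrected. For $F(x)=(x^2,-x^1)$ and $\Omega=\R^2$ we have $F(x)\perp x$, so the printed step could never decrease $\|F_k\|=\|x_k\|$.
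\end{remark}

\begin{remark}\label{restart}
All our proofs remain valid if $\beta_k$ is replaced by $0$ at any set of iterations. This covers a literal reading of the listing in \cite{M}, which resets $d_k$ to $-D_kF_k$ at the top of the loop. No property of the vector $y_{k-1}$ is used, so its safeguarded version may be used throughout \eqref{beta} and in $b_k$. The condition $\gamma_k\ge\gamma$ covers both a constant first trial step and the adaptive one in the experiments of \cite{M}.
\end{remark}

\begin{remark}
We have set the stopping tolerance to zero; a positive tolerance only cuts the run short. A run that stops has found a zero of $F$. This zero solves \eqref{prob} under the standing assumption of \cite{M} that $F$ vanishes only at the solution. The convergence theorem concerns infinite runs and does not need that assumption.
\end{remark}

Termination of each line search is a separate statement \cite[Lemma 3.4]{M}. For completeness we include it, with a condensed form of the argument in \cite{M}. It is not used in the convergence proof.

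\begin{lemma}\label{wd}
Step 2 terminates whenever $\ip{F_k}{d_k}<0$. This inequality holds if $k=0$, if $\beta_k=0$, or if $t>u/4$.
\end{lemma}
\begin{proof}
As $\alpha\to0$, the two sides of \eqref{ls} tend to $\ip{F_k}{d_k}$ and $0$, which gives the first claim. The cases $k=0$ and $\beta_k=0$ are immediate. If $\beta_k>0$, put $q=b_k\ip{F_k}{d_{k-1}}/\|F_k\|^2$. Then
$\ip{F_k}{d_k}/\|F_k\|^2\le-1/u+q-tq^2\le-1/u+1/(4t)$.
\end{proof}

\section{Convergence Analysis}
The following assumption is in force throughout this section. It omits the differentiability and Lipschitz hypotheses of \cite{M}.

\begin{assumption}
The function $F:\R^n\to\R^n$ is continuous and monotone, and \eqref{prob} has a solution.
\end{assumption}

Let $\{x_k\}$, $\{z_k\}$ and $\{d_k\}$ be infinite sequences generated by Algorithm 1. In particular, $F_k\ne0$ and $F(z_k)\neq0$ for all $k$.

\begin{lemma}\label{fejer}
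For every solution $x^*$ of \eqref{prob}, the distances $\|x_k-x^*\|$ are nonincreasing. Moreover, $z_k-x_k\to0$ and $x_{k+1}-x_k\to0$.
\end{lemma}
\begin{proof}
Put $e_k=F(z_k)/\|F(z_k)\|$ and $h_k=\ip{e_k}{x_k-z_k}$, so that $x_{k+1}=P_\Omega[x_k-h_ke_k]$. The test \eqref{ls} says that $h_k\ge\sigma\|z_k-x_k\|^2$. Monotonicity gives $\ip{e_k}{z_k-x^*}\ge0$, that is, $\ip{e_k}{x_k-x^*}\ge h_k$. Therefore
\[
\|x_{k+1}-x^*\|^2\le\|x_k-x^*-h_ke_k\|^2\le\|x_k-x^*\|^2-h_k^2 .
\]
It follows that $h_k\to0$, and so $z_k-x_k\to0$. For $k\ge1$ we have $x_k\in\Omega$, whence $\|x_{k+1}-x_k\|\le h_k\to0$.
\end{proof}

\begin{lemma}\label{bound}
If $\|F_k\|\ge\varepsilon>0$ for all $k$, then $\{d_k\}$ is bounded.
\end{lemma}
\begin{proof}
By Lemma \ref{fejer}, $\{x_k\}$ is bounded, hence so are $\{F_k\}$ and $\{D_kF_k\}$. If $\beta_k\ne0$, the test in \eqref{beta} gives $r:=|b_k|\,\|d_{k-1}\|/\|F_k\|<\mu/\varepsilon^2$, and the Cauchy--Schwarz inequality gives $\|\beta_kd_{k-1}\|\le(r+tr^2)\|F_k\|$.
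\end{proof}

We can now prove \cite[Theorem 3.7]{M}, for every $t>0$.

\begin{theorem}\label{main}
Every infinite sequence $\{x_k\}$ generated by Algorithm 1 converges to a point $\tilde x\in\Omega$ with $F(\tilde x)=0$. In particular, $\|F(x_k)\|\to0$.
\end{theorem}
\begin{proof}
Suppose that $\|F_k\|\ge\varepsilon>0$ for all $k$. By Lemmas \ref{fejer} and \ref{bound}, there is a subsequence along which $x_k\to\bar x$ and $d_k\to\bar d$. We take limits along it. By Lemma \ref{fejer}, also $z_{k-1}\to\bar x$, so $F(z_{k-1})$ and $F_k$ both tend to $F(\bar x)$.

The step \emph{accepted} at iteration $k-1$ satisfies $\ip{F(z_{k-1})}{d_{k-1}}\le0$. Since $\beta_k\ge0$, \eqref{dir} and \eqref{diag} give
\[
\ip{F(z_{k-1})}{d_k}\le-\ip{F(z_{k-1})}{D_kF_k}=-\ip{F_k}{D_kF_k}+o(1)\le-\varepsilon^2/u+o(1).
\]
Hence $\ip{F(\bar x)}{\bar d}<0$.

In particular $\bar d\ne0$, so $\alpha_kd_k=z_k-x_k\to0$ forces $\alpha_k\to0$. Once $\alpha_k<\gamma$, the step $\alpha_k/\rho$ has been tried and \emph{rejected}. Thus, with $w_k=x_k+(\alpha_k/\rho)d_k\to\bar x$,
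\[
\ip{F(w_k)}{d_k}>-\sigma(\alpha_k/\rho)\,\|F(w_k)\|\,\|d_k\|^2 .
\]
In the limit $\ip{F(\bar x)}{\bar d}\ge0$, a contradiction.

Since no $F_k$ vanishes, we conclude that $\liminf_{k\to\infty}\|F_k\|=0$. The bounded sequence $\{x_k\}_{k\ge1}\subseteq\Omega$ therefore has a cluster point $\tilde x\in\Omega$ with $F(\tilde x)=0$. By Lemma \ref{fejer}, $\|x_k-\tilde x\|$ is nonincreasing, so it tends to $0$.
\end{proof}

\section{A Numerical Example}
This example shows that \eqref{sd} is not available on the whole range $t>1/4$. Take $\Omega=\R^2$ and
\[
F(x)=Ax+\begin{pmatrix}4\\0\end{pmatrix},\qquad A=\begin{pmatrix}1&5\\-1&4\end{pmatrix}.
\]
Since $\ip{Av}{v}=(v^1+2v^2)^2$ and $\det A=9$, the function $F$ is smooth, Lipschitz and monotone, and it has a unique zero. Use the values $\sigma=0.01$, $\ell=10^{-10}$ and $u=\mu=10^{10}$ from \cite{M}, together with $t=\gamma_0=1/2$ and $x_0=0$.

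Then $d_0=(-4,0)$, and the first trial is accepted, with $z_0=(-2,0)$ and $F(z_0)=(2,2)$. Next,
\[
x_1=(-1,-1),\quad F_1=(-2,-3),\quad D_1=\operatorname{diag}(\tfrac16,\tfrac13),\quad b_1=\tfrac{21}{16},\quad\beta_1=\tfrac{651}{832},
\]
so that
\[
\ip{F_1}{d_1}=-\tfrac{11}{3}+\tfrac{651}{104}>0 .
\]
Thus \eqref{sd} fails. By monotonicity, $\ip{F(x_1+\alpha d_1)}{d_1}>0$ for every $\alpha>0$, so this line search never ends. Hence $t>u/4$ cannot be replaced by $t>1/4$ in Lemma \ref{wd}. Its role is to guarantee that the next iterate exists; by Theorem \ref{main}, it plays no part in convergence.

\section{Conclusions}
The convergence of DPPM follows from comparing the step accepted at one iteration with a step rejected at the next. Formula \eqref{beta} enters only through $\beta_k\ge0$ and Lemma \ref{bound}. The same proof therefore applies to any nonnegative parameter for which $\{\beta_kd_{k-1}\}$ is bounded.

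It also gives a way to use small values of $t$: reset $\beta_k$ to $0$ whenever $\ip{F_k}{d_k}\ge0$. For every $t>0$, each line search then terminates by Lemma \ref{wd}, and every infinite run converges to a solution by Remark \ref{restart} and Theorem \ref{main}. We have not tested the practical efficiency of this variant.

\end{document}
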